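# Deep Neural Networks with General Activations: The Limits of Super-Convergence in Gevrey Norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang and He showed that deep networks with general activations double the classical approximation exponent in every Sobolev norm $W^{m,\infty}$ of fixed order. This paper determines how much of this super-convergence survives when all derivatives are controlled at once. For periodic functions of Gevrey index $s$ in $d$ variables, with errors measured in a Gevrey norm, the optimal error with $M$ parameters is $\exp(-\Theta(M^\beta))$. The exponent $\beta$ has three phases. For $s\le 1+1/d$ it is the spectral exponent $1/(sd)$, so there is no super-convergence at any depth. For $1+1/d\le s\le 2+1/d$ it is $1/(d+1)$, whatever the smoothness. For larger $s$ it is $2/(sd+1)$. The result is exact for Softsign and $\mathrm{ReLU}^k$, $k\ge2$, with arbitrary weights. For Tanh, GELU and the other common transcendental activations, it holds with weights up to $\exp(M^{O(1)})$, within one logarithmic factor in the last two phases.

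## 1 Introduction

A network used to solve a partial differential equation (PDE) must be accurate in a norm in which the equation is stable. For elliptic problems this is a Sobolev norm. Other problems require all derivatives. For example, the Fourier modes of
$$\partial_t^2u=\partial_xu$$
grow like $\exp(ct|\xi|^{1/2})$. No Sobolev norm of the initial error controls the later error, whereas a Gevrey norm of index $s<2$ does.

Let $\Omega=[0,1]^d$. Yang and He (2025) proved that networks of width $O(N\log N)$ and depth $O(L\log L)$ approximate the unit ball of $W^{n,\infty}(\Omega)$ with $W^{m,\infty}$-error $O((NL)^{-2(n-m)/d})$. At fixed width, this doubles the exponent of finite element and spectral methods. For smooth activations the theorem covers all $m<n$, with constants depending on $m$ and $n$. We ask whether the advantage persists at infinite order.

For $s\ge1$ and $R\ge1$, define the Gevrey norm
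$$\|f\|_{s,R}:=\sup_{\alpha\in\mathbb N^d}\frac{\|D^\alpha f\|_{L^\infty(\Omega)}}{R^{|\alpha|}(\alpha!)^s}.$$
Let $\mathcal G^s$ be the set of real, smooth, $\mathbb Z^d$-periodic functions with $\|f\|_{s,1}\le1$. The index $s=1$ corresponds to analytic functions. Let $\mathcal N_\sigma(M,B)$ be the set of $\sigma$-networks, of any width and depth, with at most $M$ nonzero parameters, all of modulus at most $B$. For fixed $R>1$ we study
$$E(M,B):=\sup_{f\in\mathcal G^s}\ \inf_{\phi\in\mathcal N_\sigma(M,B)}\|f-\phi\|_{s,R}.$$
The benchmark is Fourier truncation, whose error with $M$ modes is $\exp(-\Theta(M^{1/(sd)}))$.

There are two obstacles. First, the usual lower bounds say that $M$ parameters carry about $M^2$ bits, so they cannot rule out super-convergence. Second, the known constructions oscillate on exponentially small scales near the boundaries of their cells. An approximate partition of unity hides these oscillations in a Sobolev norm, but a Gevrey norm magnifies them by a doubly exponential factor.

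We use one local and one global condition on the activation.

**Condition A (Local: analytic nonlinearity).** The function $\sigma$ is real analytic near some $t_0$ with $\sigma''(t_0)\ne0$.

**Condition B (Global: sectorial analyticity).** The function $\sigma$ is continuous, and $\mathbb R$ is a finite union of closed intervals $I_l$. For some $c,C>0$, each $\sigma|_{I_l}$ has a holomorphic extension $\sigma_l$ to $\bigcup_{t\in I_l}\{|z-t|<c(1+|t|)\}$ with $|\sigma_l(z)|\le C(1+|z|)$.

We call $\sigma$ *piecewise rational* if it is continuous and $\mathbb R$ is a finite union of closed intervals $I_l$ on which $\sigma$ equals a rational function $\sigma_l$ without poles in $I_l$.

**Theorem 1.** *Let $s\ge1$, $R>1$, and*
$$\beta:=\begin{cases}\dfrac1{sd},&1\le s\le1+\frac1d,\\[2mm]\dfrac1{d+1},&1+\frac1d\le s\le2+\frac1d,\\[2mm]\dfrac2{sd+1},&s\ge2+\frac1d.\end{cases}$$
*The following hold for all large $M$, with positive constants independent of $M$.*

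*(a) Under Condition A, $E(M,\exp(M^C))\le\exp(-cM^\beta)$. Networks of fixed width attain this bound.*

*(b) If $\sigma$ is piecewise rational, then $E(M,\infty)\ge\exp(-CM^\beta)$.*

*(c) Under Condition B, $E(M,\exp(M^A))\ge\exp(-C_AM^\beta\log M)$ for every $A>0$. The factor $\log M$ can be omitted if $s<1+1/d$.*

*(d) Let $s=1$. Under Condition B, suppose also that each $\sigma_l$ is a component of a solution of a polynomial system $Y'=P_l(Y)$ near $I_l$. Then $E(M,\infty)\ge\exp(-CM^{1/d})$.*

The ratio $sd\beta$ of the network exponent to the spectral exponent equals $1$ exactly when $s\le1+1/d$. It tends to $2$ as $s\to\infty$, in agreement with the Sobolev theory.

The phases have a simple interpretation. At accuracy $e^{-\kappa}$, a target is described by about $\kappa^{sd}$ Fourier coefficients. It is also described by $\kappa^{(s-1)d}$ local Taylor polynomials, each containing $\kappa^{d+1}$ bits. A network may store the coefficients directly. If it compresses them, it pays both for the bits of one Taylor polynomial and for the square root of the total number of bits. Theorem 1 shows that the better of these two strategies is optimal:
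$$M\asymp\min\bigl\{\kappa^{sd},\ \kappa^{d+1}+\kappa^{(sd+1)/2}\bigr\}.$$

The lower bounds come from an inequality that is uniform in the number of derivatives. Let $\mathcal T_K$ consist of the real trigonometric polynomials $g=\sum_{|\xi|_\infty\le K}\hat g(\xi)e^{2\pi i\xi\cdot x}$ with $\sum|\hat g(\xi)|\le1$. Set
$$\mathcal E_{K,\mu}(M,B):=\sup_{g\in\mathcal T_K}\ \inf_{\phi\in\mathcal N_\sigma(M,B)}\ \max_{|\alpha|_\infty<\mu}\frac{\|D^\alpha(g-\phi)\|_{L^\infty(\Omega)}}{(2\pi K)^{|\alpha|}}.$$

**Theorem 2.** *Suppose either that $\sigma$ is piecewise rational, $B\le\infty$ and $\lambda:=1$, or that $\sigma$ satisfies Condition B, $3\le B<\infty$ and $\lambda:=\log(K\log B)$. There is $C=C(\sigma,d)$ such that, whenever $\mu$ divides $K$ and $K^d\ge CM$,*
$$\log\frac1{\mathcal E_{K,\mu}(M,B)}\le C\Bigl(\mu+\log K+\lambda\min\Bigl\{\frac M{\mu^d},\frac{M^2}{K^d}\Bigr\}\Bigr).\tag{1}$$

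The term $M^2/K^d$ is the familiar capacity bound. The term $M/\mu^d$ is the new one. It also limits how uniform in $m$ and $n$ the theorem of Yang and He can be.

**Corollary 3.** *Let $\sigma$ and $B$ be as in Theorem 2, now with $\lambda:=\log(2nM\log B)$ in the second case. For $0\le m<n$ and $M\ge(m+1)^d$,*
$$\sup_{\|f\|_{W^{n,\infty}}\le1}\ \inf_{\phi\in\mathcal N_\sigma(M,B)}\|f-\phi\|_{W^{m,\infty}}\ge(CM)^{-n/d-C}\exp\Bigl(-\frac{C\lambda M}{(m+1)^d}\Bigr),$$
*where $C$ depends only on $\sigma$ and $d$.*

For example, take $n$ large, $m=\lfloor n/4\rfloor$, $M\ge(m+1)^d$ and $B\le\exp(M^A)$. A super-convergent estimate $C_0^nM^{-2(n-m)/d}$, with $C_0$ fixed, then forces $M\ge cn^{d+1}$.

Section 2 discusses activations and earlier work, and Section 3 collects basic lemmas. Section 4 proves the upper bound and Section 5 the lower bounds.

## 2 Further Discussions

### 2.1 Activation functions satisfying the conditions

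Table 1 covers every activation listed by Yang and He that is not piecewise linear. Here "transcendental" means Sigmoid, Tanh, arctan, dSiLU, SRS, Softplus, SiLU, Mish, GELU, ELU, CELU or SELU. The conditions are checked in Appendix A.

| Activations | Index | Weights | Order of $\log(1/E)$ |
|---|---|---|---|
| Softsign, $\mathrm{ReLU}^k$ ($k\ge2$) | $s\ge1$ | arbitrary | $M^\beta$ |
| Transcendental | $s=1$ | arbitrary | $M^\beta$ |
| Transcendental | $1<s<1+1/d$ | $\le\exp(M^A)$ | $M^\beta$ |
| Transcendental | $s\ge1+1/d$ | $\le\exp(M^A)$ | between $M^\beta$ and $M^\beta\log M$ |

*Table 1: Consequences of Theorem 1. The constant $A$ is any sufficiently large number.*

Condition A is the analytic version of the local condition of Yang and He. Our construction keeps all pre-activations near $t_0$. It therefore needs neither their decay condition nor global smoothness of $\sigma$.

### 2.2 Related work

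Super-convergence rests on the bit extraction of Bartlett et al. (1998). It was developed by Yarotsky (2018), Lu et al. (2021) and Siegel (2023), and for derivatives by Yang et al. (2023) and Yang and He (2025). We follow the last paper in joining local polynomials on shifted grids by a partition of unity. Bit extraction by polynomial iterations, including the sign iteration of Lemma 7, appears in Yarotsky and Zhevnerchuk (2020). Storing a list in one orbit of the quadratic map appears in Piantadosi (2018).

Root-exponential rates for analytic or Gevrey targets were obtained by Mhaskar (1996), E and Wang (2018), De Ryck et al. (2021), Opschoor et al. (2022) and Lai et al. (2026). These works measure errors in $L^p$ or in Sobolev norms of finite order. Li et al. (2026) reach arbitrary accuracy at fixed size in each Sobolev norm, using specially designed activations. We know of no earlier rates in Gevrey norms.

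Lower bounds in Sobolev norms have used either VC-dimension (Gühring et al., 2020; Yang et al., 2023) or a restriction to finitely many bits (Gühring and Raslan, 2021; Mao and Xu, 2026). The first method allows super-convergence, and the second excludes it by limiting precision. In the first phase of Theorem 1, it fails even with infinite precision.

Our count of function values follows Goldberg and Jerrum (1995). Counting Taylor coefficients goes back to Hilbert and, for arithmetic circuits, to Strassen (1974). The new step is to count high-order jets at an intermediate number of points, using a theorem of Barone and Basu (2012).

## 3 Preliminaries

We use the following notation.

**1.** Unless stated otherwise, $c$ and $C$ are positive constants that may depend on $\sigma,d,s,R$.

**2.** $\mathbb D(x,r):=\{z\in\mathbb C^d:|z-x|_\infty\le r\}$, and $[F]_x:=\sup_\alpha|D^\alpha F(x)|/(\alpha!)^s$.

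**3.** When $s>1$, we write $a:=1/(s-1)$.

**4.** A *program* of width $w$ and length $\ell$ acts on $w$ registers, which initially hold the input and zeros. In each of $\ell$ steps, every register is replaced by a product of two real affine forms in the registers. The output is an affine form in the final registers. All registers are thus polynomials of degree at most $2^\ell$ in the input.

**Lemma 4.** *If $g\in\mathcal T_K$, then $\|g\|_{s,1}\le e^{CK^{1/s}}$. If $f\in\mathcal G^s$, its Fourier truncation $f_K$ lies in $C\mathcal T_K$ and satisfies $\|f-f_K\|_{s,R}\le Ce^{-cK^{1/s}}$.*

*Proof.* Put $h(t):=\sup_jt^j/(j!)^s$. Comparison with the exponential series gives, for $0<\gamma<1$,
$$(1-\gamma)^se^{\gamma st^{1/s}}\le h(t)\le e^{st^{1/s}}.$$
We have $\|e^{2\pi i\xi\cdot x}\|_{s,R}=\prod_jh(2\pi|\xi_j|/R)$, also for $R=1$. This gives the first claim. Integration by parts gives $|\hat f(\xi)|\le\prod_jh(2\pi|\xi_j|)^{-1}$. Choose $\gamma>R^{-1/s}$ and sum over $\xi$. ∎

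**Lemma 5.** *(i) If $s>1$ and $F$ is holomorphic near $\mathbb D(x,r)$, then*
$$[F]_x\le\exp\bigl(d(s-1)r^{-a}\bigr)\sup_{\mathbb D(x,r)}|F|.$$
*(ii) Let a polynomial $P$ of degree at most $D$ be bounded by $H$ on a real cube of side at least $1$. For $x$ in the cube and $z\in\mathbb D(x,r)$,*
$$|P(z)-P(x)|\le H(e^{2dD^2r}-1).$$

*Proof.* (i) Use Cauchy's estimate and $r^{-j}/(j!)^{s-1}=(r^{-aj}/j!)^{s-1}\le e^{(s-1)r^{-a}}$. (ii) Insert Markov's inequality $|D^\alpha P|\le(2D^2)^{|\alpha|}H$ into the Taylor series. ∎

Under Condition A, define
$$G_\eta(u,v):=\frac{\sigma(t_0+\eta u+\eta v)-\sigma(t_0+\eta u)-\sigma(t_0+\eta v)+\sigma(t_0)}{\eta^2\sigma''(t_0)}.$$
The numerator equals $\eta^2uv\int_0^1\!\int_0^1\sigma''(t_0+\eta t_1u+\eta t_2v)\,dt_1dt_2$. Hence, for complex $u,v$ with $\eta(|u|+|v|)\le c$,
$$|G_\eta(u,v)-uv|\le C\eta(|u|+|v|)\,|uv|.\tag{2}$$
This is a *relative* error bound, which will be essential in Section 4.3.

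**Lemma 6.** *Consider a program of fixed width $w$ and length $\ell$, with coefficients bounded by $H\ge2$. Let $0<\eta\le H^{-C\ell}$. Replacing each product by $G_\eta$ gives a $\sigma$-network of width $3w$ and depth $\ell$, with parameters bounded by $CH\eta^{-2}$. The network extends holomorphically near every $z\in\mathbb C^d$ at which all registers of the program are bounded by $H$. At such points, its registers and output differ from those of the program by at most $\eta H^{C\ell}$.*

*Proof.* By (2), the largest register error $e_j$ after step $j$ satisfies $e_{j+1}\le CH^3e_j+C\eta H^6$ as long as $e_j\le1$. Induction gives the error bound. It also keeps all pre-activations inside a disc about $t_0$ on which $\sigma$ is holomorphic. ∎

**Lemma 7.** *Let $u_0(z):=z$ and $u_{\ell+1}:=u_\ell(3-u_\ell^2)/2$. Each $u_\ell$ is odd and maps $[0,1]$ into itself. If $0<|z|\le1$ and $|\operatorname{Im}z|\le|\operatorname{Re}z|/2$, then*
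$$|u_\ell(z)-\operatorname{sgn}\operatorname{Re}z|\le\exp(-2^\ell|z|^2/10).$$

*Proof.* The first claim is immediate. In the stated region, $|1-z^2|^2\le1-|z|^2/5$. The identity
$$1-u_{\ell+1}^2=(1-u_\ell^2)^2(4-u_\ell^2)/4$$
gives $|1-u_\ell^2|\le|1-z^2|^{2^\ell}<1$. Thus $\operatorname{Re}u_\ell$ never vanishes there. The right half of the region is connected and contains $1$, so $\operatorname{Re}u_\ell>0$ on it, and $|1-u_\ell|\le|1-u_\ell^2|$. Oddness handles the left half. ∎

## 4 Construction of Deep Networks for Gevrey Approximation

Throughout this section $\sigma$ satisfies Condition A. By Lemma 4, it suffices to approximate $g\in\mathcal T_K$. We begin with the network that stores the coefficients directly.

**Proposition 8.** *For large $K$, there is a network $\phi$ of fixed width and depth $O(K^d)$, with parameters bounded by $\exp(K^C)$, such that $\|g-\phi\|_{1,1}\le e^{-K}$.*

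*Proof.* Write $g$ as a polynomial of degree at most $K$ in each $\cos2\pi x_j$ and at most $1$ in each $\sin2\pi x_j$. Its coefficients are $e^{O(K)}$. Replace these $2d$ functions by Taylor polynomials of degree $O(K)$ and evaluate by the nested Horner scheme. This is a program of fixed width and length $O(K^d)$. On $\mathbb D(0,2)$ its registers are $e^{O(K)}$, and its error can be made at most $e^{-K}/2$. Apply Lemma 6 and Cauchy's estimate with radius $1$. ∎

For the compressed network, let $s>1$, let $\kappa$ be large, and assume $K\le\kappa^s$. Set
$$T:=\kappa^{d+1}+\kappa^{(sd+1)/2},\qquad q=2^b\in[\kappa^{s-1},2\kappa^{s-1}),\quad b\in\mathbb N.$$
We call a quantity *moderate* if it is at most $\exp(\kappa^C)$, and *negligible* if it is at most $\exp(-2^{c\kappa})$. A program is *admissible* if it has fixed width, length $O(T)$ and moderate coefficients. It is *stable* on a set if all its registers are moderate there. As in Lemma 6, a stable admissible program keeps negligible perturbations negligible.

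### 4.1 Approximation away from the cell boundaries

For $\nu\in\{0,1\}^d$, let
$$\Omega_\nu:=\{x\in\Omega:\operatorname{dist}(qx_i+\nu_i/2,\mathbb Z)\ge1/8\text{ for all }i\}.$$

**Proposition 9.** *For every constant $A'>0$ there is an admissible program $F_\nu$ that is stable on $\Omega$ and on all polydiscs $\mathbb D(x,1/(32q))$ with $x\in\Omega_\nu$. On these polydiscs, $|F_\nu-g|\le e^{-A'\kappa}$.*

*Proof.* **Step 1: locating the cell.** Put $\ell:=\lceil\kappa\rceil$. For each coordinate, start from $y_0:=z_i/2+\nu_i/(4q)$ and compute
$$e_l:=\tfrac12+\tfrac12u_\ell\bigl((y_{l-1}-2^{-l})/2\bigr),\qquad y_l:=y_{l-1}-2^{-l}e_l,\qquad 1\le l\le b+1.$$
This takes $O(\kappa\log\kappa)$ steps. For all inputs in $\Omega$, induction gives $e_l\in[0,1]$ and $|y_l|\le1$.

At the center $x$ of one of the polydiscs, $y_0$ has distance at least $1/(16q)$ from $(2q)^{-1}\mathbb Z$. On the polydisc it moves by at most $1/(64q)$. By Lemma 7 and induction, the $e_l$ equal the binary digits of $j_i:=\lfloor qx_i+\nu_i/2\rfloor$ up to negligible errors. Likewise, $v_i:=2qy_{b+1}$ equals $qz_i+\nu_i/2-j_i$ up to a negligible error, and $|v_i|\le1$.

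Let $P$ be the largest power of two not exceeding $\max\{1,\kappa^{(sd+1)/2-d-1}\}$, and let $I:=(2q)^d/P$. Then $I$ is a power of two, and
$$P\kappa^{d+1}\le T,\qquad I=O(T).\tag{3}$$
Split the $d(b+1)$ digits into two groups, which label the cell by a row $\iota\in\{0,\dots,I-1\}$ and a column $\jmath\in\{0,\dots,P-1\}$. The program accumulates the corresponding linear combinations $\tilde\iota,\tilde\jmath$ of the $e_l$. On all of $\Omega$ they lie in $[0,I-1]$ and $[0,P-1]$, respectively.

**Step 2: local polynomials.** The function $v\mapsto g((j-\nu/2+v)/q)$ is bounded by $H_0:=e^{4\pi d\kappa}$ on $\mathbb D(0,2)$. Its Taylor coefficients are real and satisfy $|c_{j,\alpha}|\le H_02^{-|\alpha|}$. We can therefore choose integers $p,h=O(\kappa)$ with the following property. Keeping only the terms with $|\alpha|_\infty<p$, and changing each $c_{j,\alpha}/H_0$ by at most $2\pi2^{-h}$, causes an error at most $e^{-A'\kappa}/2$ on $\mathbb D(0,1)$.

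**Step 3: storage.** Let $\Gamma(w):=2w^2-1$. Given $\gamma_0,\dots,\gamma_k\in[-1,1]$ and integers $0=n_0<\dots<n_{k+1}$, there is $w\in[-1,1]$ with
$$|\Gamma^{\circ n_l}(w)-\gamma_l|\le2\pi2^{-(n_{l+1}-n_l)},\qquad 0\le l\le k.$$
Indeed, take $w=\cos2\pi\vartheta$, where the binary digits $n_l+1,\dots,n_{l+1}$ of $\vartheta$ are the leading digits of $\arccos(\gamma_l)/(2\pi)$.

For each row $\iota$, use $\gamma_0=0$ and $n_1=I+3$. Follow this, at spacing $h$, by the $Pp^d$ numbers $c_{j,\alpha}/H_0$ of that row, listed cell by cell in Horner order. This defines $w_\iota$ with $|w_\iota|\le2^{-I}$.

Let $\Pi$ be the polynomial of degree less than $I$ with $\Pi(\iota)=w_\iota$. Its coefficients are moderate. On $[0,I-1]$ the Lagrange basis polynomials are bounded by $\binom{I-1}{\iota}$, so $|\Pi|\le1$ there.

**Step 4: evaluation.** Compute $\Pi(\tilde\iota)$ by Horner's scheme and iterate $\Gamma$. Feed the coefficients, as they appear, into a nested Horner scheme in $v$. With a fixed number of registers, this produces in turn the values $Y_0,\dots,Y_{P-1}$ of the local polynomials of the row. Accumulate
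$$F_\nu:=\sum_{l<P}\Bigl(1-\frac{(\tilde\jmath-l)^2}{P^2}\Bigr)^{2^\ell}Y_l.$$
By (3), the length is $O(I+Pp^dh+P\ell)=O(T)$.

On $\Omega$, the orbit of $\Gamma$ stays in $[-1,1]$, the factors multiplying $Y_l$ lie in $[0,1]$, and $|v_i|\le2q$. The program is therefore stable on $\Omega$.

On a polydisc, first use the exact digits. All registers are then moderate, and the factor multiplying $Y_l$ is $1$ for $l=\jmath$ and negligible otherwise. Restoring the computed digits makes only negligible changes. Step 2 gives the stated accuracy. ∎

### 4.2 Polynomial cutoffs with Gevrey decay

The next lemma builds a short program that imitates the function equal to $\exp(-ct^{-p_0})$ for $t>0$ and to $0$ for $t\le0$. Wherever we control it only on a small disc, it is small enough to absorb the loss in Lemma 5(i).

Fix an integer $p_0\ge28a$. For a large power of two $J$, define
$$r(t):=\begin{cases}J^{-14},&-1\le t<1/J,\\ t/(10p_0),&1/J\le t\le4/5.\end{cases}$$

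**Lemma 10.** *There are polynomials $\omega$ and $\chi=\omega^{J^{3p_0}}$, computed by a program of fixed width and length $O(\log J)$, with the following properties. For $t\in[-1,4/5]$ and $|z-t|\le r(t)$, all coefficients and registers are $J^{O(1)}$, and*
$$\tfrac12\le|\omega(z)|\le1,\qquad|\chi(z)|\le\exp\bigl(-c_1r(t)^{-2a}\bigr),$$
*where $c_1=c_1(s)>0$. If also $t\ge1/4$, then $|1-\chi(z)|\le10^{-3}$.*

*Proof.* Let $2^\ell=J^3$ and set
$$\rho:=\prod_{l<\ell}\frac{3-u_l^2}2+J(1-u_\ell)=\frac{u_\ell(z)}z+J(1-u_\ell),$$
$$\psi:=(10^{-4}\rho)^{p_0},\qquad\omega:=1-\psi/J^{3p_0}.$$
The polynomial $\chi$ is obtained from $\omega$ by repeated squaring.

Suppose first that $t<1/J$, and put $\rho_t:=\rho(t)$. Then $\rho_t\ge J$. For $t\le0$ this follows from $u_\ell(t)\le0$, and for $0<t<1/J$ it follows from $u_\ell(t)/t\ge Ju_\ell(t)$. The polynomial $\rho$ and the registers used to compute it have degree at most $3^\ell\le J^5$, and they are bounded by $3J^2$ on $[-1,1]$. By Lemma 5(ii), each changes by at most $1$ between $t$ and $z$.

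Suppose next that $t\ge1/J$, and put $\rho_t:=1/t$. Lemma 7 gives $|u_l(z)|\le2$ for all $l$ and $|1-u_\ell(z)|\le e^{-J/20}$. Hence $\rho(z)=z^{-1}(1+o(1))$ uniformly as $J\to\infty$.

In both cases, $|\rho(z)/\rho_t-1|\le1/(5p_0)$ for large $J$. With $\Psi:=(10^{-4}\rho_t)^{p_0}$, it follows that $|\psi-\Psi|\le\Psi/4$ and $|\psi|\le J^{2p_0}$. Therefore $|\omega|\ge1/2$ and $\log\chi=-\psi(1+o(1))$, so
$$\operatorname{Re}\log\chi\le-\Psi/2,\qquad|\log\chi|\le2\Psi.$$
Since $p_0\ge28a$, we have $\Psi\ge2c_1r(t)^{-2a}$ in both cases. If $t\ge1/4$, then $\Psi\le4\cdot10^{-4}$, which gives the last claim. ∎

### 4.3 Approximation in the Gevrey norm on the whole domain

**Proposition 11.** *There is a network $\phi$ of fixed width and depth $O(T)$, with moderate parameters, such that $\|g-\phi\|_{s,1}\le e^{-\kappa}$.*

*Proof.* **Step 1: a partition of unity.** Apply $\Gamma^{\circ b}$ to the Taylor polynomial of $\cos2\pi z$ of degree $\lceil\kappa\rceil$, and call the result $\zeta(z)$. Within distance $1/q$ of $[0,1]$, the exact iterates are bounded by $e^{2\pi}$. The initial error is at most $e^{-\kappa}$ and grows by a factor $C^b=\kappa^{O(1)}$. Thus this program is stable there, and $|\zeta(z)-\cos2\pi qz|\le1/100$.

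Put $\tau_0:=1/4-\zeta/2$ and $\tau_1:=1/4+\zeta/2$. For $x\in[0,1]$, we have:

- $\tau_j(x)\in[-1,4/5]$ and $\max_j\tau_j(x)\ge1/4$;
- if $\tau_j(x)\ge0$, then $\operatorname{dist}(qx+j/2,\mathbb Z)\ge1/8$;
- by Cauchy's estimate, $|\tau_j(z)-\tau_j(x)|\le C_*q|z-x|$ for $|z-x|\le1/(2q)$, with an absolute constant $C_*\ge32$.

Let $N\in[A\kappa,2A\kappa)$ be a power of two, where $A\ge1$ is chosen below. We use the Bézout polynomial (see Daubechies, 1992)
$$S(y):=y^NV(y),\qquad V(y):=\sum_{l<N}\binom{N-1+l}{l}(1-y)^l.$$
For $y\in[0,1]$, $S(y)$ is the probability of $N$ successes before $N$ failures in Bernoulli trials. Hence $S(y)+S(1-y)=1$. Also $|V(y)|\le8^N$ for complex $|y|\le1$.

Take the programs $F_\nu$ of Proposition 9 with accuracy $8^{-2dN}e^{-N}$. Let $T_1=O(T)$ be an integer exceeding $\kappa$ and their lengths, and put $J:=2^{T_1}$. Their registers have degree at most $J$. By Lemma 5(ii), they are stable on $\mathbb D(x,J^{-3})$ for every $x\in\Omega$.

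Write $S_{ij}:=S(\chi(\tau_j(z_i)))$. For each tuple $U=(U_1,\dots,U_d)$ of nonempty subsets of $\{0,1\}$, let $\nu_i:=\min U_i$ and
$$\Phi_U:=F_\nu\prod_{i=1}^d\Bigl((-1)^{|U_i|+1}\prod_{j\in U_i}S_{ij}\Bigr)=X^QY.$$
Here $Q:=NJ^{3p_0}$ is a power of two, and
$$X:=\prod_{i}\prod_{j\in U_i}\omega(\tau_j(z_i)),\qquad Y:=\pm F_\nu\prod_i\prod_{j\in U_i}V(\chi(\tau_j(z_i))).$$
Compute $X$ and $Y$ first, then square $X$ repeatedly, and multiply by $Y$ in the last step. This program is admissible. Initial copying steps give all $3^d$ programs the same length.

**Step 2: passing to networks.** For $x\in\Omega$, define
$$r=r_U(x):=\min_{i,\ j\in U_i}r(\tau_j(x_i)),\qquad\mathbb D_U:=\mathbb D\bigl(x,r/(C_*q)\bigr).$$
Lemma 10 applies to every cutoff in $\Phi_U$ on $\mathbb D_U$.

If all the $\tau_j(x_i)$ involved are at least $1/J$, then $x\in\Omega_\nu$. In that case $|F_\nu|\le|g|+1\le e^{d\kappa}+1$ on $\mathbb D_U$. Otherwise $r=J^{-14}$, and $F_\nu$ is moderate on $\mathbb D_U$, hence at most $\exp(r^{-a})$ for large $\kappa$. In both cases the program for $\Phi_U$ is stable on $\mathbb D_U$, and
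$$|F_\nu|\le\exp(2d\kappa r^{-a}).\tag{4}$$

Apply Lemma 6 to obtain networks $\phi_U$, and set $\phi:=\sum_U\phi_U$. Since $|X|\ge4^{-d}$ and $Q$ is moderate, we can choose $\eta^{-1}$ moderate so that, on all the polydiscs $\mathbb D_U$:

- $|\phi_U-\Phi_U|\le e^{-N}$;
- the computed value of $X$, and every gate, has relative error at most $1/(4Q)$;
- the value of $Y$ entering the last gate has error at most $1$.

Following the relative errors through the squarings gives
$$|\phi_U|\le\Bigl(1+\frac1{4Q}\Bigr)^{2Q}|X|^Q(|Y|+1)\le2|X|^Q(|Y|+1)\quad\text{on }\mathbb D_U.\tag{5}$$
Thus the network inherits the doubly exponential smallness of the cutoff, although its parameters are only moderate.

**Step 3: terms with small radius.** Lemma 10 gives $|X|^Q\le\exp(-c_1Nr^{-2a})$. Combine this with (4), (5) and Lemma 5(i). Since $q^a\le2^a\kappa$ and $\kappa\le N$,
$$[\phi_U]_x\le\exp\bigl(N(C_2r^{-a}-c_1r^{-2a})\bigr),$$
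where $C_2$ depends only on $s$ and $d$. Hence there is $r_*\in(0,1/(40p_0)]$, independent of $A$, such that
$$[\phi_U]_x\le e^{-N}\qquad\text{whenever }r_U(x)<r_*.\tag{6}$$

**Step 4: the remaining terms.** These are the tuples with
$$U_i\subset U_i(x):=\{j:r(\tau_j(x_i))\ge r_*\}\quad\text{for all }i.$$
For large $\kappa$ we have $J^{-14}<r_*$, so each of them has $x\in\Omega_\nu$. By inclusion–exclusion, their cutoff factors sum to
$$\prod_{i=1}^d\Bigl(1-\prod_{j\in U_i(x)}(1-S_{ij})\Bigr).\tag{7}$$

Work on $\mathbb D(x,r_*/(C_*q))$. Each $U_i(x)$ contains an index $j$ with $\tau_j(x_i)\ge1/4$. For this index, $|1-S_{ij}|=|S(1-\chi)|\le(8\cdot10^{-3})^N$. For the other index, if present, $|1-S_{ij}|\le1+8^N$. So (7) is $1+O(e^{-N})$.

Each cutoff factor is at most $8^{2dN}$. By the chosen accuracy of $F_\nu$, the sum of the remaining $\phi_U$ differs from $g$ by $O(e^{d\kappa-N})$ on this polydisc. Lemma 5(i) and (6) now give
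$$[\phi-g]_x\le C\exp(C\kappa r_*^{-a}-N),$$
with $C$ independent of $A$ and $x$. Choose $A$ so large that this is at most $e^{-\kappa}$. ∎

*Proof of Theorem 1(a).* Take $\kappa=cM^\beta$ and $K=\lfloor\kappa^s\rfloor$, and truncate $f$ by Lemma 4. If $s\le1+1/d$, use Proposition 8. Otherwise use Proposition 11. In each case the width is fixed and the depth is $O(\kappa^{1/\beta})$, so there are at most $M$ parameters when $c$ is small. The total error is $e^{-\Omega(\kappa)}$. ∎

## 5 Lower Bounds for High-Order Approximation

The arguments in this section also allow arbitrary skip connections. Until the end of the proof of Theorem 2, constants depend only on $\sigma$ and $d$.

Let $K=\mu q$, where $q$ is now any positive integer. We call the points of $\{0,1/q,\dots,(q-1)/q\}^d$ *nodes*, and define the jet vector
$$\mathcal Jg:=\bigl((2\pi K)^{-|\alpha|}D^\alpha g(x)\bigr)_{x\text{ a node},\ |\alpha|_\infty<\mu}\in\mathbb R^{K^d}.$$

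### 5.1 Jets of trigonometric polynomials

**Lemma 12.** *The set $\mathcal J(\mathcal T_K)$ contains $[-\delta,\delta]^{K^d}$, where $\delta:=K^{-d}(4e)^{-d\mu}$.*

*Proof.* First let $d=1$. For $0\le r<q$, the numbers $t_l=(r+ql)/K$, $0\le l<\mu$, lie in $[0,1]$ with spacing $1/\mu$. Let $c_{r,l,\alpha}$ be the coefficient of $t^\alpha$ in the $l$-th Lagrange polynomial for these points. For $\alpha,\alpha'<\mu$,
$$\sum_lc_{r,l,\alpha}t_l^{\alpha'}=\mathbf 1_{\alpha=\alpha'},\qquad\sum_l|c_{r,l,\alpha}|\le\sum_l\frac{(2\mu)^{\mu-1}}{l!(\mu-1-l)!}\le(4e)^\mu.$$
Set
$$h_\alpha(x):=\frac{i^{-\alpha}}q\sum_{r,l}c_{r,l,\alpha}e^{2\pi i(r+ql)x}.$$
Summing first over $l$ and then over $r$ gives $(2\pi K)^{-\alpha'}h_\alpha^{(\alpha')}(j/q)=\mathbf 1_{\alpha=\alpha'}\mathbf 1_{j=0}$ for $0\le j<q$.

In dimension $d$, translates and tensor products of these functions realize every coordinate vector, with Fourier coefficient sum at most $(4e)^{d\mu}$. Take real parts of linear combinations. ∎

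### 5.2 Jets of networks

We use the following consequence of Barone and Basu (2012, Theorem 1.1).

**Lemma 13.** *Let $V\subset\mathbb R^N$ be defined by polynomials of degree at most $D_0$ and have real dimension at most $M$. Then $S\ge1$ polynomials of degree at most $D$, where $D\ge2D_0$, realize at most $(SD)^M(CD_0)^N$ sign vectors on $V$. The constant $C$ is absolute.*

A network with $M$ nonzero parameters has at most $M$ neurons that affect its output. It therefore belongs to one of at most $(M+d+1)^{2M}$ architectures with $M$ ordered neurons and a parameter vector $\theta\in\mathbb R^M$.

Let $\mathcal R$ be a family of at most $\Lambda$ rational functions of degree at most $\Lambda$, where $\Lambda\ge2$. Fix an architecture and $\theta$. At each node separately, assign to each neuron an activation from $\mathcal R$. If no pole is met, differentiating the resulting networks at their nodes gives a vector in $\mathbb R^{K^d}$, normalized as in $\mathcal J$. We call it a *formal jet*.

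For $\mathcal Y\subset\mathbb R^{K^d}$ and $k\ge1$, let $H_k(\mathcal Y)$ be the logarithm of the number of half-open grid cubes of side $e^{-k}$ that meet $\mathcal Y\cap[-1,1]^{K^d}$.

**Proposition 14.** *Assume $K\ge2$ and $M\le K^d$.*

*(i) The set $\mathcal Y$ of all formal jets satisfies*
$$H_k(\mathcal Y)\le CM(q^d\log\Lambda+k+\log K).$$

*(ii) Let $\mu=1$. Let $\tilde\sigma$ be a possibly discontinuous activation consisting of at most $\Lambda$ pieces from $\mathcal R$. The set $\mathcal Y$ of value vectors of $\tilde\sigma$-networks with $M$ parameters satisfies*
$$H_k(\mathcal Y)\le CM(M\log\Lambda+k+\log K).$$

Part (i) says that each additional node contributes only $O(M\log\Lambda)$ bits, however many derivatives are observed there.

*Proof.* (i) Fix the architecture and one of the at most $\Lambda^{Mq^d}$ assignments. For each node and each neuron, with assigned activation $P/Q$, introduce unknowns $t,v,y$. Impose
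$$vQ(t)=1,\qquad y=vP(t),$$
together with the quadratic equation expressing the pre-activation $t$ through $\theta$, the node and the earlier outputs. These equations have degree at most $\Lambda+1$ and define a variety $V\subset\mathbb R^{M+3Mq^d}$. Its projection to $\theta$ is injective, so $\dim V\le M$.

Spatial derivatives obey
$$\partial_iv=-v^2Q'(t)\,\partial_it,\qquad\partial_iy=\bigl(vP'(t)-v^2P(t)Q'(t)\bigr)\partial_it.$$
By induction over the neurons, the first derivatives of all unknowns are polynomials in the unknowns of degree at most $M(2\Lambda+2)$. Each further differentiation *adds* at most this amount to the degree. Hence every coordinate of the formal jet is a polynomial of degree $O(\mu M\Lambda)$ on $V$.

The grid cube is determined by the signs of $O(K^de^k)$ such polynomials, shifted by grid values. Apply Lemma 13 and sum over architectures and assignments.

(ii) Fix the architecture. For each node and each of the at most $\Lambda^M$ assignments at that node, the pre-activations and the output are rational functions of $\theta$. Keeping a common denominator shows that their degrees are at most $(\Lambda+1)^M$.

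Collect the denominators, the numerators of all differences between a pre-activation and a breakpoint, and the numerators of all differences between the output and a grid value. There are $O(K^d\Lambda^M(M\Lambda+e^k))$ such polynomials. Their signs determine the actual assignment at every node, neuron by neuron, and then the grid cube. Apply Lemma 13 with $V=\mathbb R^M$. ∎

### 5.3 Proofs of the lower bounds

*Proof of Theorem 2.* Let $\Theta$ be the expression in parentheses in (1). Put $k:=C_1\Theta$ and $\varepsilon:=e^{-k}$, and suppose that $\mathcal E_{K,\mu}<\varepsilon$. We derive a contradiction for large $C_1$.

**Step 1: breakpoints.** Let $\phi$ approximate $g\in\mathcal T_K$ with error less than $\varepsilon$. For an assignment $\pi$ of intervals $I_l$ to neurons, let $X_\pi\subset\Omega$ be the closed set on which each pre-activation lies in its assigned interval. These finitely many sets cover $\Omega$, so their interiors have dense union. Each node $x$ is therefore in the closure of the interior of some $X_\pi$.

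The network $\phi_\pi$ with the assigned activations $\sigma_l$ is analytic near $x$ and agrees with $\phi$ on $X_\pi$. By continuity,
$$|D^\alpha(g-\phi_\pi)(x)|\le\|D^\alpha(g-\phi)\|_{L^\infty(\Omega)}.$$
In the piecewise rational case, $\mathcal Jg$ is thus within $\varepsilon$ of a formal jet in the maximum norm, with $\Lambda=O(1)$.

**Step 2: transcendental pieces.** Assume Condition B, with its constant $c$. By Cauchy's estimate, the $\sigma_l'$ are uniformly bounded within distance $c/8$ of $I_l$. Put $Z:=(C_0MB)^{M+1}$, with $C_0$ large. Induction over the neurons shows that all pre-activations on $\Omega$ are bounded by $Z-1$. It also shows that small changes of the input or of the activations are amplified by at most $Z$.

Cover each $I_l\cap[-Z,Z]$ by $O(\log Z)$ intervals $|t-t'|\le c(1+|t'|)/8$ with $t'\in I_l$. Let $\mathcal R$ consist of the Taylor polynomials of $\sigma_l$ at these centers, of degree $D$. On the discs of twice the radius, their errors are at most $CZ2^{-D}$.

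On $\mathbb D(x,Z^{-2})$, the pre-activations of $\phi_\pi$ move by at most $1/Z\le c/16$. Replace each activation by the polynomial belonging to its pre-activation at $x$. For $D\ge C\log Z$, this changes the network by at most $CZ^22^{-D}$ on the polydisc. By Cauchy's estimate, the normalized jet changes by at most $CZ^{2d\mu+2}2^{-D}$. This is at most $\varepsilon$ for some $D=O(k+\mu\log Z)$.

Thus $\mathcal Jg$ is within $2\varepsilon$ of a formal jet, with
$$\log\Lambda\le C(\lambda+\log k)\le C\lambda\log C_1.\tag{8}$$
The same polynomials define a piecewise polynomial $\tilde\sigma$ approximating $\sigma$ on $[-Z,Z]$; extend it by zero. Since $\sigma$ is Lipschitz, replacing $\sigma$ by $\tilde\sigma$ changes the values of $\phi$ by at most $\varepsilon$. In the rational case we take $\tilde\sigma=\sigma$, and the final bound in (8) holds trivially.

**Step 3: volume.** By Lemma 12, every point of $[-\delta,\delta]^{K^d}$ is within $2\varepsilon$ of a formal jet. The grid cubes counted by $H_k$, enlarged to side $5\varepsilon$, therefore cover this cube. Comparing volumes and using Proposition 14(i),
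$$K^d(k-C\mu-C\log K)\le CM(q^d\log\Lambda+k+\log K).$$
If $K^d\ge2CM$, we obtain
$$k\le C'(\mu+\log K+M\mu^{-d}\log\Lambda).$$
Since $\mathcal E_{K,1}\le\mathcal E_{K,\mu}$, we can repeat the argument with $\mu=1$ and Proposition 14(ii). This gives
$$k\le C'(1+\log K+M^2K^{-d}\log\Lambda).$$
By (8), the two estimates imply $C_1\Theta\le C''\Theta\log C_1$, which is false for large $C_1$. ∎

*Proof of Theorem 1(b) and (c).* Take $\mu:=\lceil C_3M^\beta\rceil$, $q:=\lceil\mu^{s-1}\rceil$ and $K:=\mu q$, so that $\mu^s\le K\le2\mu^s$. Since $\beta\ge1/(sd)$, a large $C_3$ ensures the hypothesis $K^d\ge CM$ of Theorem 2.

By Lemma 4, $e^{-C\mu}\mathcal T_K\subset\mathcal G^s$. For $|\alpha|_\infty<\mu$ we have $R^{|\alpha|}(\alpha!)^s\le R^{d\mu}K^{|\alpha|}$. Rescaling the output layer gives
$$\mathcal E_{K,\mu}(M,Be^{C\mu})\le e^{C\mu}R^{d\mu}E(M,B).$$
Theorem 2 now yields
$$\log\frac1{E(M,B)}\le C\Bigl(\mu+\lambda\min\Bigl\{\frac M{\mu^d},\frac{M^2}{\mu^{sd}}\Bigr\}\Bigr),\tag{9}$$
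where $\lambda=1$ in (b) and $\lambda=O_A(\log M)$ in (c).

Because $\beta\ge\min\{1/(d+1),2/(sd+1)\}$, the minimum in (9) is $O(\mu)$. If $s<1+1/d$, then $\beta>1/(d+1)$, and $\lambda M\mu^{-d}=o(\mu)$. Both claims follow. ∎

*Proof of Theorem 1(d).* For $s=1$, the preceding choice gives $q=1$ and $K=\mu$, so there is one node. Fix an architecture and one of the $C^M$ assignments $\pi$. Regard $\theta$ and the vectors $Y(t)$ at the $M$ pre-activations as $O(M)$ free variables.

The rule $\partial_iY=P_l(Y)\partial_it$ shows that the jet of $\phi_\pi$ is a polynomial of degree $O(\mu M)$ in these variables. Lemma 13 gives $H_k\le CM(k+\log K)$ for the set of all such jets, with no restriction on the weights. Steps 1 and 3 above then give $\mathcal E_{\mu,\mu}(M,\infty)\ge e^{-C\mu}$. Rescale as before. ∎

**Remark 15.** The exponent $\beta$ does not change if the error is measured in a weaker norm $\|\cdot\|_{t,R}$ with $s<t<\infty$. The upper bound is inherited. For the lower bound, take $\kappa=C_3M^\beta$, $\mu=\lceil\kappa/\log\kappa\rceil$ and $q=\lceil\kappa^s/\mu\rceil$. Then $R^{|\alpha|}(\alpha!)^t\le e^{C\kappa}$ for $|\alpha|_\infty<\mu$. The proof of (b) and (c) gives $\log(1/E)\le C\lambda M^\beta(\log M)^d$.

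*Proof of Corollary 3.* Take $\mu:=\lfloor m/d\rfloor+1$. Then $(m+1)/d\le\mu\le\min\{n,M^{1/d}\}$, and $|\alpha|_\infty<\mu$ implies $|\alpha|\le m$. Let $K$ be the least multiple of $\mu$ allowed in Theorem 2, so $K=O(M^{1/d})$. The set $(2\pi K)^{-n}\mathcal T_K$ lies in the unit ball of $W^{n,\infty}$. The worst-case error is therefore at least
$$(2\pi K)^{-n}\,\mathcal E_{K,\mu}\bigl(M,B(2\pi K)^n\bigr).$$
Apply (1). ∎

## 6 Conclusion

When all derivatives are controlled in a Gevrey norm, deep networks improve on the spectral exponent exactly when $s>1+1/d$. They reach the exponent allowed by the usual capacity bound only when $s\ge2+1/d$. Between these values, the cost is set by the information in a single Taylor polynomial.

Several points are not settled here. For transcendental activations, a logarithmic gap remains when $s\ge1+1/d$, and the lower bound for $s>1$ restricts the weights. The general Pfaffian estimates of Karpinski and Macintyre (1997) appear too weak to remove that restriction. Also, for $s<2+1/d$ our lower bound uses derivatives of growing order, so it does not determine the rate for $\mathcal G^s$ in a fixed Sobolev norm.

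## Appendix A. Activation Functions Satisfying the Conditions

Every activation in Table 1 is analytic and non-affine on some interval, so Condition A holds. Softsign and $\mathrm{ReLU}^k$ are piecewise rational. For SRS we assume, as Yang and He do, that the denominator has no real zero.

For the transcendental activations, split ELU, CELU and SELU at $0$, and use the single interval $\mathbb R$ for the others. Each piece is analytic near its closed interval. By compactness, it suffices to check Condition B for large $|z|$ in the sectors $|\operatorname{Im}z|\le|\operatorname{Re}z|/2$ around the unbounded ends of that interval.

For arctan, use $\arctan z=\pm\pi/2-\arctan(1/z)$. For GELU, use the decay of $e^{-z^2/2}$ in these sectors. Each remaining piece is an affine function plus an exponentially decaying holomorphic term there. This proves Condition B.

Finally, each piece is built from $t$ by arithmetic operations, reciprocals of nonvanishing functions, exponentials and antiderivatives. Adjoining the intermediate functions as components of $Y$ gives the polynomial system required in Theorem 1(d).
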